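# Sharp Limits of the Interlacing Test for Multiple Pulse Inputs in the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bergman minimal model with a non-negative meal input, $N$ insulin pulses of a common duration, and a lower bound on glucose which lies below the initial equilibrium. Townsend, Seron and Goodwin stated that such an input minimises peak glucose if its response has $2N+1$ interlaced global extrema. We show that, when pulses may overlap, this fails for every $N\ge2$ and every positive duration. The least number of extrema which guarantees optimality is $4N-1$. We then find the best guarantee, uniform in the meal and the duration, that any smaller number provides. In particular, $2N+1$ extrema place the peak within a factor $4\cos^2\frac{\pi}{2N+1}$ of the best achievable with $N$ pulses. This factor is approached by long, large pulses. With $2N$ extrema there is no bound.

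## 1. Introduction

Insulin dosing in type 1 diabetes has to limit the rise in glucose after a meal without causing hypoglycaemia. A standard setting for studying this trade-off is the Bergman minimal model (Bergman, 2005; Kanderian et al., 2009):

$$
\dot z=-dz+dku,\qquad \dot y=-cy+cz,\qquad \dot x=-ax+aby,\qquad \dot g=-hg+w, \tag{1}
$$

where $h=x+G$ and $w=r+E$. Here:

- $u$ is the insulin delivery rate and $r$ is the rate of glucose absorption from meals;
- $z$, $y$ and $x$ are subcutaneous insulin, plasma insulin and insulin effectiveness;
- $g$ is plasma glucose;
- $a,b,c,d,k,E$ and $G$ are positive constants.

The aim is to minimise $\sup g$ subject to $g\ge\lambda$.

Following a limitation for linear positive systems due to Goodwin et al. (2015), Townsend et al. (2017) proposed recognising optimal inputs from the shape of $g$. For one pulse of fixed duration, their condition is that three global extrema interlace. Townsend and Seron (2017) allowed the duration of the pulse to vary, and Townsend et al. (2022) constrained its volume. For $N$ pulses of fixed duration, the strongest statement we know of is Theorem 23 of Townsend et al. (2017). It asserts that $2N+1$ interlaced extrema imply optimality among inputs with $N$ pulses.

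That theorem rests on their Lemma 21, which allows two responses at most $2N$ intersections. However, when pulses overlap, both the start and the end of a pulse can cause a crossing. We show that the lemma and the theorem fail for all $N\ge2$, and we determine what interlacing does imply.

Assume that $r\ge0$, that the system starts at equilibrium and that $\lambda<g(0)$. Let $C(N,M)$ be the worst ratio, over all meals and pulse durations, between the peak of a response with $M$ interlaced extrema and the least peak achievable with $N$ pulses. Theorem 20 shows that, for all values of the model constants,

$$
C(N,M)=\begin{cases}
\infty, & 2\le M\le 2N,\\[2pt]
4\cos^2\dfrac{\pi}{q+2}, & 2N+1\le M\le 4N-2,\\[6pt]
1, & M\ge 4N-1,
\end{cases}
\qquad q=\left\lfloor\frac{2N-1}{\lceil M/2\rceil-N}\right\rfloor . \tag{2}
$$

Thus the test with $2N+1$ extrema is exact for one pulse. For two pulses its sharp factor is $(3+\sqrt5)/2$, and the factor increases to $4$ with $N$. The middle values in (2) are approached using long pulses. The threshold $4N-1$ is exact for each fixed positive duration (Theorem 18). The inputs in both constructions obey the sequential dosing rule of Townsend et al. (2017).

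Bounding an optimum by alternation goes back to Chebyshev and de la Vallée Poussin. That first order filters do not create sign changes is also classical (Karlin, 1968), and was applied to (1) by Townsend and Seron (2017). The rectangular kernel, on the other hand, is totally positive of order two only. Our main work is to bound how often the ratio of two sums of rectangles can cross a given band. The constants $4\cos^2(\pi/m)$ also occur in the sharp determinant criterion of Katkova and Vishnyakova (2006), which we do not use.

## 2. Outline and Notation

Section 3 sets up the problem and converts interlacing of a response into oscillation of the inputs. Section 4 counts these oscillations and proves the upper bounds in (2). Section 5 constructs inputs and meals which show that the bounds are sharp. Section 6 gives an example with two pulses.

**Table 1. Notation**

| Symbol | Meaning |
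|---|---|
| $\bar u$, $v$ | the basal input and the bolus part $u-\bar u$ |
| $N$, $\tau$ | the number of pulses and their duration |
| $X$, $h_0$ | the response of $x$ to $v$ and the basal value of $h$ |
| $g_0$, $\lambda$, $\gamma$ | the initial glucose, the lower bound and the peak $\sup g$ |
| $M$ | the number of interlaced extrema |
| $u_1$, $u_2$ | the input being tested (blue) and a competitor (red) |
| $\kappa_q$ | $2\cos(\pi/(q+2))$ |

Subscripts $1$ and $2$ on $v,X,h,g$ and $\gamma$ refer to $u_1$ and $u_2$. Two inputs are always compared for the same meal and the same $\tau$.

## 3. Preliminaries, Assumptions and Constraints

### Assumptions

Fix the model constants and $0<\lambda<g_0\le E/G$. Put $h_0=E/g_0$ and $\bar u=(h_0-G)/(bk)$. The initial state is the equilibrium $z=y=k\bar u$, $x=bk\bar u$, $g=g_0$. A *meal* is a bounded measurable function $r\ge0$. An *$N$-pulse input* is

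$$
u=\bar u+v,\qquad v=\sum_{p=1}^{N}\hat u_p\,\chi_{[t'_p,\,t'_p+\tau]},\qquad \hat u_p\ge0,\quad t'_p>0,\quad \tau>0 .
$$

The intervals may overlap. Townsend et al. (2017) index this sum from $0$, but define and use $N$ as the number of pulses, as we do. By linearity $h=h_0+X$, where $X\ge0$ is the response of $x$ to $v$ from the zero state.

**Definition 1 (Safe and Optimal Inputs).** An input is *safe* if $g\ge\lambda$ at all times. A safe $N$-pulse input is *optimal* if no safe $N$-pulse input of the same duration has a smaller peak.

**Definition 2 (Interlacing).** The response to a safe input has *$M$ interlaced extrema* if there are times $t_1<\dots<t_M$ at which it takes the values $\lambda$ and $\gamma$ alternately, starting with either. We let $C(N,M)$ be the least $C\in[1,\infty]$ such that $\gamma_1\le C\gamma_2$ for every duration, every meal and all safe $N$-pulse inputs $u_1,u_2$ for which $g_1$ has $M$ interlaced extrema.

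The next definition is the dosing rule in Section 5 of Townsend et al. (2017). Our upper bounds do not require it.

**Definition 3 (Sequential Input).** An input with $t'_1<\dots<t'_N$ is *sequential* if two conditions hold for each $p$. The response to the first $p-1$ pulses exceeds $g_0$ at some time after $t'_p$, and $\hat u_p$ is the largest magnitude for which the first $p$ pulses form a safe input.

### System Properties

We repeatedly use the comparison principle: if $\dot f\le-\varrho f$ on an interval, with $\varrho$ bounded, and $f\le0$ initially, then $f\le0$ throughout. For instance, $g\ge\lambda$ persists while $w\ge\lambda h$.

**Remark 4.** The formula

$$
g(t)=g_0e^{-\int_0^th}+\int_0^tw(s)\,e^{-\int_s^th}\,ds
$$

shows that increasing $\hat u_p$ strictly lowers $g$ after $t'_p$ and has no earlier effect. Hence a safe input is sequential if $g>g_0$ for all large $t$ and $g$ attains $\lambda$ in each interval $(t'_p,t'_{p+1})$, where $t'_{N+1}=\infty$.

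**Definition 5 (Alternation).** Let $K\ge1$ and let $f_1,f_2$ be non-negative functions. A time is *red* if $f_2>Kf_1$ there, and *blue* if $f_1>f_2$ there. The pair $(f_1,f_2)$ *$K$-alternates $M$ times* if there are times $0<t_1<\dots<t_M$ of alternating colours.

Lemma 6 removes both the meal and the non-linearity from the problem.

**Lemma 6 (Transfer).** *Let $u_1,u_2$ be safe and $K\ge1$. Suppose $g_1$ has $M$ interlaced extrema and $\gamma_1>K\gamma_2$. Then $(v_1,\eta v_2)$ $K$-alternates $M$ times for some $\eta\in(0,1)$.*

*Proof.* Replacing $v_2$ by $\eta v_2$ raises $g_2$ by a function $f$ satisfying

$$
\dot f=-(h_0+\eta X_2)f+(1-\eta)X_2g_2,\qquad f(0)=0 .
$$

Thus $f\le(1-\eta)\gamma_2\sup X_2/h_0$. Make this replacement with $\eta$ so close to $1$ that $\gamma_1>K\gamma_2$ still holds. Now $g_2>\lambda$ everywhere: up to its first pulse $g_2\ge g_0$, and afterwards Remark 4 applies.

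Put $\Delta=g_1-g_2$ and $\theta=(1-1/K)\gamma_1\ge0$. Let $t_1<\dots<t_M$ be the extrema of $g_1$, and let $t_0=0$. Then $\Delta(t_0)=0$, $\Delta<0$ at the minima and $\Delta>\theta$ at the maxima. Since $\dot\Delta=h_2g_2-h_1g_1$,

$$
\begin{aligned}
X_2\ge X_1\ &\Longrightarrow\ \dot\Delta\ge-h_1\Delta,\\
X_2\le KX_1\ &\Longrightarrow\ \dot\Delta\le h_1(Kg_2-g_1)\le-Kh_1(\Delta-\theta).
\end{aligned}
$$

By comparison, $(t_{j-1},t_j)$ contains a blue time of $(X_1,X_2)$ if $t_j$ is a minimum, and a red time if $t_j$ is a maximum. So $(X_1,X_2)$ $K$-alternates $M$ times.

Next suppose $\dot f_i=-\varrho f_i+\varrho'e_i$ and $f_i(0)=0$, with $e_i\ge0$ and constants $\varrho,\varrho'>0$. Let $(f_1,f_2)$ $K$-alternate at $s_1<\dots<s_M$, and put $s_0=0$. If $s_j$ is red, then $f_2-Kf_1$ is non-positive at $s_{j-1}$ and positive at $s_j$. Hence $e_2>Ke_1$ somewhere in between. If $s_j$ is blue, the same argument applies to $f_1-f_2$. So $(e_1,e_2)$ $K$-alternates $M$ times. Apply this to the equations for $x$, $y$ and $z$ in turn. ∎

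## 4. Bounds from Interlacing

**Definition 7 (Window System).** Let $\kappa\ge1$. A *$\kappa$-system* consists of pulses $1,\dots,n$, each red or blue and of positive weight, and *windows* $W_j=\{L_j,\dots,R_j\}\subset\{1,\dots,n\}$ for $j=1,\dots,M$. The sequences $L_j$ and $R_j$ are non-decreasing, and the windows are coloured red and blue alternately. A pulse in a window is *native* if it has the colour of the window, and *foreign* otherwise. In every window, the total native weight must be strictly greater than $\kappa$ times the total foreign weight.

**Lemma 8.** *Under the hypotheses of Lemma 6, with $N$-pulse inputs, there is a $\sqrt K$-system with $M$ windows and at most $N$ pulses of each colour.*

*Proof.* Order the non-zero pulses of $v_1$ (blue) and $\eta v_2$ (red) by delivery time. Let $W_j$ consist of the pulses active at the $j$th alternation time. As the durations are equal, these sets are intervals with non-decreasing endpoints. Weight each blue pulse by its magnitude, and each red pulse by its magnitude divided by $\sqrt K$. ∎

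**Theorem 9 (Optimality).** *A safe $N$-pulse input whose response has $4N-1$ interlaced extrema is optimal.*

*Proof.* Otherwise Lemma 8 gives a $1$-system with $M=4N-1$ and $n\le2N$. Consecutive windows are distinct, so $L_j+R_j$ increases strictly within $[2,2n]$. This forces $n=2N$, $W_1=\{1\}$ and $W_M=\{n\}$, and each step adds or removes exactly one pulse.

By symmetry assume that pulse $1$ is red. Then the odd windows are red, and so is pulse $n$. A step from a red window to a blue one must add a blue pulse or remove a red one, and conversely. So the number of red pulses in $W_j$ minus the number of blue ones is $1$ for odd $j$ and $0$ for even $j$.

Let $\sigma(p)$ be the same difference for $\{1,\dots,p\}$, with $\sigma(0)=0$. We have shown that $\sigma(R_j)\ge\sigma(L_j-1)$. Every $p\ge1$ equals some $R_j$, so $\sigma\ge0$ by induction. Hence $\sigma(n)=\sigma(n-1)+1\ge1$. But there are $N$ pulses of each colour, so $\sigma(n)=0$. ∎

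**Remark 10.** The count $2N+1$ is valid when attention is restricted to inputs whose own pulses are disjoint. Each window then has at most one pulse of each colour. Suppose $p$ is native to both $W_j$ and $W_{j+2}$. The native pulse $p'$ of $W_{j+1}$ outweighs $p$. But $W_{j+1}\subset W_j\cup W_{j+2}$, so $p$ also outweighs $p'$. Hence no pulse is native to two windows, and $M\le2N$.

We now treat fewer extrema. Fix an integer $q\ge2$ and a $\kappa$-system with $\kappa=\kappa_q$.

If $R_j>R_{j-1}$ and pulse $R_j$ is foreign to $W_j$, remove it from $W_j$. If $L_j<L_{j+1}$ and pulse $L_j$ is foreign to $W_j$, do likewise. Both operations preserve Definition 7, so we may assume that neither is possible.

*Step $j$* leads from $W_j$ to $W_{j+1}$. It has type $\mathsf U$ if $L_j=L_{j+1}$, type $\mathsf D$ if $R_j=R_{j+1}$, and type $\mathsf Z$ otherwise. No step has two types. The reduction has two consequences:

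- **(R1)** If step $j$ is a $\mathsf U$ and step $j+1$ is a $\mathsf Z$, the first pulse of $W_j$ is foreign.
- **(R2)** If step $j-2$ is a $\mathsf Z$ and step $j-1$ is a $\mathsf D$, the last pulse of $W_j$ is foreign.

Indeed, these pulses are native to $W_{j+1}$ and $W_{j-1}$ respectively.

The *life* of a pulse is the set of indices of the windows containing it. It is an interval, and its *length* is its number of elements.

**Lemma 11 (Enclosed Pulse).** *Suppose step $i$ is a $\mathsf U$ and a later step $m-1$ is a $\mathsf D$. In each of the following cases, some pulse has a life contained in $\{i+1,\dots,m-1\}$ and of the stated length:*

1. *if $m-i\le q$, length $1$;*
2. *if $q\ge3$, length $1$ or $3$;*
3. *if $q=2$ and $m-i\ne3$, odd length.*

*Proof.* Define positive multipliers $\omega_i,\dots,\omega_m$ in the three cases by:

1. $\omega_j=\sin\frac{(j-i+1)\pi}{m-i+2}$;
2. $\omega_i=\omega_m=1/\kappa$, and $\omega_j=1$ otherwise;
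3. $\omega_{i+1}=\omega_{m-1}=\sqrt2$, and $\omega_j=1$ otherwise.

In each case the ratio of neighbouring multipliers is at most $\kappa$, and

$$
\omega_{j-1}+\omega_{j+1}\le\kappa\,\omega_j \tag{3}
$$

for $j=i+1$ and $j=m-1$. In case 2 this uses $\kappa\ge\kappa_3=(1+\sqrt5)/2$. In case 1, (3) holds for all $i<j<m$.

Give a pulse of $W_j$ the score $\omega_j$ at index $j$ if it is native, and $-\kappa\omega_j$ if it is foreign. Multiply the inequalities of Definition 7 by $\omega_j$ and add them. It follows that some pulse has a positive total score on the intersection $I$ of its life with $\{i,\dots,m\}$.

Any two neighbouring indices of $I$ have a non-positive total score. So $I$ has odd length and the pulse is native at both ends. For the same reason, every initial or final segment of $I$ of odd length has a positive score.

Since $W_i\subset W_{i+1}$, we have $I\ne\{i\}$. If $i\in I$, the segment $\{i,i+1,i+2\}$ would therefore have a positive score, contrary to (3). Similarly $m\notin I$. Thus $I$ is the whole life of the pulse. In case 1, (3) excludes $|I|\ge3$. In case 2, the inequality $3<2\kappa$ excludes $|I|\ge5$. ∎

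Put $\alpha_j=j-L_j$ and $\beta_j=j-R_j$, so that $\alpha_j-\beta_j=|W_j|-1$. The sequence $\alpha$ rises by one at a $\mathsf U$ and does not rise elsewhere. The sequence $\beta$ rises by one at a $\mathsf D$ and does not rise elsewhere.

Ignoring the $\mathsf Z$ steps, divide the other steps into maximal runs of equal type. A *hill* is the stretch of all steps from the start of a run of $\mathsf U$'s to the end of the following run of $\mathsf D$'s. If a hill leads from $W_o$ to $W_f$, its *rise* is $H=\alpha_f-\alpha_o$ and its *intake* is $T=R_f-R_o$.

**Lemma 12 (Hills).** *Every hill is of one of three kinds:*

- *short: $H=1$, $T=q$, and the first pulse of $W_o$ is foreign;*
- *tight: $H=2$, $T=q+1$, and the first pulse of $W_f$ is native;*
- *slack: $H\le2\lfloor T/(q+1)\rfloor$ and $H<2T/(q+1)$.*

*Proof.* Let the hill have $\nu$ steps of type $\mathsf U$. Let step $i$ be its last $\mathsf U$ and step $m-1$ its first $\mathsf D$. Between these are $\ell=m-i-2$ steps of type $\mathsf Z$. We have

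$$
H\le\nu,\qquad T\ge\nu+\#\{\mathsf Z\text{ steps in the hill}\}\ge\nu+\ell. \tag{4}
$$

Suppose pulse $p$ has life $\{s,\dots,e\}$ with $o<s\le e<m$. Then $\alpha_{e+1}\le e-p$ and $\beta_o\ge\beta_{s-1}\ge s-p$. If $\nu'$ counts the $\mathsf U$ steps of the hill with index greater than $e$, it follows that

$$
H+|W_o|-1=\alpha_f-\beta_o\le e-s+\nu'. \tag{5}
$$

Note that $\nu'=0$ when $e\ge i$.

Since $T\ge1$, a hill with $H\le0$ is slack. Assume $H\ge1$. By (5), case 1 of Lemma 11 cannot apply to $(i,m)$. So $\ell\ge q-1$, and $T\ge H+q-1$.

*Part 1: $H=1$.* The hill is slack unless $T=q$. In that case (4) gives $\nu=1$, and the hill begins $\mathsf{UZ}$. By (R1) it is short.

*Part 2: $H=2$.* The hill is slack unless $T=q+1$. In that case (4) shows that it is $\mathsf{UUZ}^{q-1}\mathsf D\cdots\mathsf D$, and that each $\mathsf U$ or $\mathsf Z$ adds exactly one pulse.

If $q\ge3$, apply case 2 of Lemma 11 to $(i,m)$. If $q=2$, apply case 3 to $(o,m)$, where $o=i-1$ and $m-o=4$. Either way there is a pulse with $e-s\le2$ and $e\ge i$. By (5), $|W_o|=1$.

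The windows of the hill therefore have at most three pulses, and $|W_m|\le2$. By (R2) the last pulse of $W_m$ is foreign, so its first pulse is native. Any later window of the hill consists of one pulse, necessarily native. So the hill is tight.

*Part 3: $H\ge3$.* By (5) and case 2 of Lemma 11, we have $q=2$. If $\ell\ne1$, case 3 gives $H\le\ell$, so $T\ge2H$.

If $\ell=1$, let step $i'$ be the last $\mathsf U$ before step $i$. There are $\ell'=i-i'-1$ steps of type $\mathsf Z$ between them. Case 3 applied to $(i',m)$ gives a pulse with $e-s$ even and $i'<s\le e\le i+2$. If $e\ge i$, then (5) gives $H\le e-s\le\ell'+2$. If $e<i$, it gives $H\le e-s+1\le\ell'$. In both cases $\ell'+2\ge2\lceil H/2\rceil$. By (4),

$$
T\ge\nu+1+\ell'\ge H+2\lceil H/2\rceil-1 .
$$

Hence, whatever the value of $\ell$, we have $T\ge2H\ge3(H+1)/2$ for odd $H$, and $T\ge2H-1>3H/2$ for even $H$. So the hill is slack. ∎

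**Lemma 13 (Window Count).** *For $q\ge2$, a $\kappa_q$-system with $n$ pulses and $M$ windows satisfies*

$$
M\le n+2\left\lfloor\frac{n-1}{q+1}\right\rfloor . \tag{6}
$$

*Proof.* Let $W_j$ be the window after the last $\mathsf D$, with $j=1$ if there is no $\mathsf D$. Every $\mathsf U$ before $W_j$ belongs to a hill, and $\alpha_1\le0$. Summing over hills,

$$
M-n\le\beta_M\le\beta_j\le\alpha_j\le\sum H,\qquad \sum T\le n-R_1\le n-1 .
$$

Let $\xi$ be the number of short hills, and let $\Phi$ be the sum of $\lfloor T/(q+1)\rfloor$ over the other hills. By Lemma 12,

$$
M-n\le2\Phi+\xi,\qquad n-1\ge(q+1)\Phi+q\xi. \tag{7}
$$

If $\xi\ne1$, then $q\xi/(q+1)\ge2\xi/3\ge\lceil\xi/2\rceil$, and (6) follows.

If $\xi=1$, then (6) follows unless both inequalities in (7) are equalities. In that case no hill is slack, $R_1=1$, and $R_j$ increases only within hills. A step between two hills would be a $\mathsf Z$ and would increase $R_j$, so there are no such steps. The initial window of the short hill is therefore either $\{1\}$ or the final window of a tight hill. Its first pulse is native in both cases, which contradicts Lemma 12. ∎

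**Theorem 14 (Near Optimality).** *Let $2N+1\le M\le4N-2$, $J=\lceil M/2\rceil-N$ and $q=\lfloor(2N-1)/J\rfloor$. If $u_1,u_2$ are safe $N$-pulse inputs and $g_1$ has $M$ interlaced extrema, then $\gamma_1\le\kappa_q^2\gamma_2$.*

*Proof.* Here $1\le J\le N-1$, so $q\ge2$. Also $(2N-1)/(q+1)<J$. If $\gamma_1>\kappa_q^2\gamma_2$, Lemmas 8 and 13 give $M\le2N+2(J-1)$. But $M\ge2N+2J-1$. ∎

## 5. Interlaced Responses which are not Optimal

Lemma 15 reverses the first step of Lemma 6. It turns an alternation of insulin effectiveness into a meal.

**Lemma 15 (Meal Design).** *Let $v_1,v_2$ be sums of pulses such that $(X_1,X_2)$ $K$-alternates at $t_1<\dots<t_M$, where $K\ge1$ and $M\ge2$. For all large $\mu$ there is a continuous positive meal, tending to zero, for which the inputs $u_i=\bar u+\mu v_i$ have these properties:*

1. *Both are safe, and $\gamma_1>K\gamma_2$.*
2. *The response $g_1$ attains its global extrema $\lambda$ and $\gamma_1$ at exactly $M$ times, and these are interlaced.*
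3. *Both inputs are sequential, provided every delivery is followed by a time $t_j$ of its own colour before the next delivery of that colour.*

*Proof.* Choose $K<K_1<K_2$, $\delta>0$ and small disjoint compact intervals about the $t_j$, such that $X_2-K_2X_1\ge\delta$ on the red intervals and $X_1-X_2\ge\delta$ on the blue ones. Call each blue interval a *$1$-trough*. In each red interval choose two disjoint compact subintervals, a *crest* and a *$2$-trough*.

In this proof $h_i=h_0+\mu X_i$. Put

$$
\Gamma=\mu^2,\qquad w_*=E(1+e^{-h_0t}),\qquad w_0=w_*+g_0\mu(X_1+X_2),
$$

and

$$
w^\sharp=\begin{cases}
w_*+\lambda\mu X_2&\text{on a $1$-trough},\\
w_*+\lambda\mu X_1&\text{on a $2$-trough},\\
\Gamma h_2/K_2&\text{on a crest}.
\end{cases}
$$

Outside the crests and troughs let $w=w_0$. On each of them let $w=w_0+\theta\phi\,(w^\sharp-w_0)$. Here $\phi$ is continuous with values in $[0,1]$, vanishes at the endpoints and equals $1$ on the middle third. A parameter $\theta\in[0,1]$ is to be chosen for each interval.

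The function $w_0$ and the values of $w^\sharp$ on troughs are $O(\mu)$ uniformly, while $\Gamma h_i\ge\mu^2h_0$. So for large $\mu$, and for all choices of the parameters,

$$
\begin{aligned}
&E<w<\Gamma h_2/K_1&&\text{everywhere},\\
&w>\lambda h_i&&\text{outside the interiors of the $i$-troughs},\\
&w<\Gamma h_1&&\text{outside the interiors of the crests}.
\end{aligned}\tag{8}
$$

Taking also $\Gamma/K_1>g_0$, we obtain $g_2\le\Gamma/K_1$. By comparison, $g_i\ge\lambda$ can first fail only in an $i$-trough, and $g_1\le\Gamma$ only in a crest. We choose the parameters in time order so that neither fails.

Consider an $i$-trough. If $\theta=0$, then $g_i>\lambda$ on it. If $\theta=1$, then $h_i\ge\mu\delta$ and $w-\lambda h_i\le2E-\lambda\mu\delta$ on the middle third. Let this third have length $\rho$, and put $\bar h=\sup h_i$, which has order $\mu$. At its right endpoint,

$$
g_i-\lambda\le\mu^2e^{-\mu\delta\rho}-(\lambda\mu\delta-2E)\frac{1-e^{-\bar h\rho}}{\bar h}<0
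$$

for large $\mu$. By continuity, some $\theta$ makes the minimum of $g_i$ on the trough equal to $\lambda$.

Consider a crest. If $\theta=0$, then $g_1<\Gamma$ on it. If $\theta=1$, then on the middle third $\dot g_1\ge\Gamma(\mu\delta/K_2-h_0)$ for as long as $g_1\le\Gamma$. So $g_1$ exceeds $\Gamma$ when $\mu$ is large. Hence some $\theta$ makes the maximum of $g_1$ on the crest equal to $\Gamma$.

By (8), $g_1$ meets $\lambda$ or $\Gamma$ only in the interiors of $1$-troughs and crests. Before passing to the next interval, we make the contact unique. Select one contact time. Take a $C^1$ function $\psi$ which is zero at that time and off the interior of the interval, and positive elsewhere. Adding $\pm\varepsilon(\dot\psi+h_1\psi)$ to $w$ adds $\pm\varepsilon\psi$ to $g_1$. Use the plus sign on a $1$-trough and the minus sign on a crest, with $\varepsilon>0$ small enough to preserve (8). This proves 1 and 2, with $\gamma_1=\Gamma$.

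After the last interval $w=w_0$, so the derivative of $(g_i-g_0)\exp\int_0^th_i$ is at least $E$. Thus $g_i>g_0$ eventually. Also $g_1$ attains $\lambda$ near each blue $t_j$, and $g_2$ does so near each red $t_j$. Remark 4 gives 3. ∎

**Corollary 16.** *For every $N$, $\tau>0$ and $K\ge1$, there are a meal and sequential $N$-pulse inputs such that $g_1$ has $2N$ interlaced extrema and $\gamma_1>K\gamma_2$.*

*Proof.* Deliver pulses at times $p=1,\dots,2N$, alternately red and blue. Choose the magnitudes successively, each so large that the time $p+\frac12$ has the colour of pulse $p$ for $(X_1,X_2)$. Apply Lemma 15. ∎

The next construction places all delivery times in a tight cluster. Then $X_1-X_2$ has one burst of oscillations when the pulses start and another when they end.

**Lemma 17 (Clustered Pulses).** *Let $N\ge2$ and $\tau>0$. There are $N$-pulse inputs for which $(X_1,X_2)$ $1$-alternates $4N-2$ times. The first $2N$ of these times satisfy the proviso in Lemma 15(3).*

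*Proof.* Let $S$ be the response of $X$ to a unit step at time $0$, with $S=0$ for negative times. Let $\tilde S$ be the analytic continuation of $S$ from $(0,\infty)$. Writing $\partial=d/dt$,

$$
\partial(\partial+a)(\partial+c)(\partial+d)\tilde S=0,\qquad \tilde S(t)=\sigma t^3+O(t^4),\qquad \sigma=abcdk/6 .
$$

By Rolle's theorem, a non-zero solution of a constant coefficient equation of order $j$ with real characteristic roots has at most $j-1$ real zeros, counted with multiplicity.

Put $V=(\tilde S,\tilde S')$. The vectors $V(\tau)$ and $V'(\tau)$ are independent. Otherwise a non-zero combination of $\tilde S$ and $\tilde S'$ would have double zeros at both $0$ and $\tau$. Hence some function $Q=\tilde S''+\xi_1\tilde S'+\xi_0\tilde S$ satisfies $Q(\tau)=Q'(\tau)=0$.

We have $Q(0)=0$ and $Q'(0)=6\sigma>0$. The function $Q'$ solves a third order equation, and it vanishes at $\tau$ and at a point of $(0,\tau)$. These zeros are therefore simple and there are no others. Thus $Q'>0$ on $(\tau,\infty)$.

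Let $n=2N$ and $c_p=(-B)^p$ for $1\le p\le n-2$. For small $\varepsilon>0$, define $c_{n-1}$ and $c_n$ by

$$
P(\tau)=P'(\tau)=0,\qquad\text{where } P(t)=\sum_{p=1}^nc_p\tilde S(t-p\varepsilon).
$$

The determinant of this linear system has exact order $\varepsilon$. Moreover,

$$
V(\tau-p\varepsilon)=(n-p)V(\tau-(n-1)\varepsilon)-(n-1-p)V(\tau-n\varepsilon)+O(\varepsilon^2).
$$

Put $m_j=\sum_{p=1}^nc_pp^j$. It follows that, as $\varepsilon\to0$,

$$
c_{n-1}\to-\sum(n-p)c_p,\qquad c_n\to\sum(n-1-p)c_p,\qquad m_2\to\sum(n-p)(n-1-p)c_p,
$$

with sums over $p\le n-2$. Fix $B$ so large that these three limits have signs $-,+,+$, and that $\sum_{j\le p}c_j(p+1-j)^3$ has sign $(-1)^p$ for every $p\le n-2$. In each sum the last term dominates, so this is possible.

Taylor's theorem gives

$$
P=m_0\tilde S-\varepsilon m_1\tilde S'+\tfrac12\varepsilon^2m_2\tilde S''+O(\varepsilon^3)\quad\text{in }C^2[0,3\tau].
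$$

So $P-\frac12\varepsilon^2m_2Q$ is a combination of $\tilde S$ and $\tilde S'$, up to $O(\varepsilon^3)$. It has a double zero at $\tau$, so by independence both coefficients are $O(\varepsilon^3)$. Hence $P=\frac12\varepsilon^2m_2Q+O(\varepsilon^3)$ in $C^2[0,3\tau]$. Using the exact double zero of $P$ at $\tau$, we obtain

$$
P(\tau+j\varepsilon)=O(\varepsilon^4)\quad(1\le j\le n),\qquad P(3\tau)>P(2\tau). \tag{9}
$$

Deliver a pulse of magnitude $|c_p|$ at time $p\varepsilon$, in $v_1$ for even $p$ and in $v_2$ for odd $p$. Then

$$
(X_1-X_2)(t)=F(t)-F(t-\tau),\qquad F(t)=\sum_{p=1}^nc_pS(t-p\varepsilon).
$$

We have $F=P$ on $[n\varepsilon,\infty)$. For $p\le n-2$, the value $F((p+1)\varepsilon)$ has exact order $\varepsilon^3$ and sign $(-1)^p$. Together with (9), this gives the following signs for small $\varepsilon$.

| Time | Sign of $X_1-X_2$ |
|---|---|
| $(p+1)\varepsilon$, for $1\le p\le n-2$ | $(-1)^p$ |
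| $\tau$ | $0$ |
| $\tau+(p+1)\varepsilon$, for $1\le p\le n-2$ | $(-1)^{p+1}$ |
| $3\tau$ | $+$ |

Decrease $c_n$ slightly. The sign at $\tau$ becomes negative and the others are unchanged. We now have $2n-2$ alternating signs. For the proviso, use the time $(p+1)\varepsilon$ for pulse $p\le n-2$, and the times $\tau$ and $\tau+2\varepsilon$ for the last two pulses. ∎

**Theorem 18 (Exact Threshold).** *Under the assumptions of Section 3, fix $N\ge1$ and $\tau>0$. The least number of interlaced extrema which guarantees optimality of a safe $N$-pulse input for every meal is $4N-1$.*

*More precisely, let $2N\le M\le4N-2$. There are a continuous meal and sequential $N$-pulse inputs $u_1,u_2$ such that $g_1$ has exactly $M$ global extrema, these are interlaced, and $\gamma_2<\gamma_1$.*

*Proof.* Sufficiency is Theorem 9. For $N\ge2$, apply Lemma 15 to the first $M$ times in Lemma 17. For $N=1$, use the construction in Corollary 16. ∎

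For $N\ge2$, the case $M=2N+1$ contradicts Theorem 23 of Townsend et al. (2017). In the case $M=4N-2$ the responses cross at least $4N-3$ times, which contradicts their Lemma 21.

It remains to match the factors of Theorem 14. We join several copies of the positive eigenvector of a path graph. The passage to intervals of equal length is an instance of the theorem of Roberts (1969) on proper interval graphs, and we include the short argument.

**Lemma 19 (Long Pulses).** *Let $N,M,J,q$ be as in Theorem 14, and let $1\le K<\kappa_q^2$. For all large $\tau$ there are $N$-pulse inputs for which $(X_1,X_2)$ $K$-alternates $M$ times and the proviso in Lemma 15(3) holds.*

*Proof.* Colour the pulses $1,\dots,2N$ alternately. Give each of the first $2N-(Jq+1)$ pulses weight $1$ and a window of its own. Divide the remaining $Jq+1$ pulses into $J$ blocks of $q+1$ consecutive pulses, with neighbouring blocks sharing one pulse.

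Within a block, number the pulses $1,\dots,q+1$ and give pulse $p$ the weight $\sin\frac{p\pi}{q+2}$. The two end weights are equal, so this is consistent on shared pulses. List the windows

$$
\{p-1,p,p+1\}\cap\{1,\dots,q+1\},\qquad p=0,\dots,q+2,
$$

and give each the colour of the pulses $p\pm1$. Since

$$
\sin\tfrac{(p-1)\pi}{q+2}+\sin\tfrac{(p+1)\pi}{q+2}=\kappa_q\sin\tfrac{p\pi}{q+2},
$$

each window either has no foreign pulse, or has native weight exactly $\kappa_q$ times its foreign weight.

The last window of a block is the first window of the next, and we list it only once. Altogether there are $2N+2J\ge M$ windows, of alternating colours. If pulse $p$ has life $\{s_p,\dots,e_p\}$, then $s_p$ and $e_p$ increase strictly with $p$, and $p$ is native to $W_{s_p}$.

Let $\varphi$ be the increasing piecewise linear map which interpolates $\varphi(s_p-\frac13)=e_p+\frac13$ and has slope $1$ beyond the extreme nodes. Then $\varphi(t)-t\ge\frac23$. Map $[0,\varphi(0)]$ linearly onto $[0,1]$, and extend this map by $\psi(\varphi(t))=\psi(t)+1$ to an increasing homeomorphism $\psi$ of $\mathbb R$.

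Deliver pulse $p$ at time $\tau\psi(s_p-\frac13)$, so that it ends at $\tau\psi(e_p+\frac13)$. The pulses active at $t_j=\tau\psi(j)$ are exactly those of $W_j$. Give each blue pulse its weight as magnitude, and each red pulse $\sqrt K$ times its weight. Since $\sqrt K<\kappa_q$, the pair $(v_1,v_2)$ $K$-alternates at the $t_j$.

The distance from $t_j$ to the nearest switching time is proportional to $\tau$. Hence $X_i(t_j)\to bk\,v_i(t_j)$ as $\tau\to\infty$, and the limit does not depend on $\tau$. So $(X_1,X_2)$ also $K$-alternates at these times when $\tau$ is large.

Keep the first $M$ times. At most the last time is discarded, and no life begins there. The times $t_{s_p}$ verify the proviso. ∎

**Theorem 20 (Sharp Factor).** *Under the assumptions of Section 3, $C(N,M)$ is given by (2) for all $N\ge1$ and $M\ge2$. In particular,*

$$
C(N,2N+1)=4\cos^2\frac{\pi}{2N+1}.
$$

*The values are unchanged if both inputs must be sequential and the meal must be continuous and tend to zero.*

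*Proof.* Theorems 9 and 14 give the upper bounds. Corollary 16 covers $M\le2N$. For $2N+1\le M\le4N-2$, Lemmas 19 and 15 give $C(N,M)>K$ whenever $1\le K<\kappa_q^2$. ∎

## 6. Example

Table 2 lists the first values of (2). Because of the ceiling in the definition of $q$, the factors come in equal pairs.

**Table 2. The factor $C(N,M)$**

| $M-2N$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| $N=1$ | 1 | 1 | 1 | 1 | 1 |
| $N=2$ | 2.618 | 1 | 1 | 1 | 1 |
| $N=3$ | 3.247 | 2 | 1 | 1 | 1 |
| $N=4$ | 3.532 | 2.618 | 2 | 1 | 1 |
| $N=5$ | 3.683 | 3 | 2.618 | 2 | 1 |

Lemma 15 uses very high glucose concentrations, but a large gap also occurs at ordinary ones. Take $N=2$, $g_0=100$ and $\lambda=80$ mg/dl, and measure magnitudes in units of $h_0/(bk)$. Let $u_1$ have pulses of magnitudes $2.1$ and $0.5$, delivered at $1.4\tau$ and $3\tau$. Let $u_2$ have two pulses of magnitude $2$, delivered at $\tau$ and $1.8\tau$. As $\tau\to\infty$, the functions $h_i/h_0$ have these limits:

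| $t/\tau$ | (1, 1.4) | (1.4, 1.8) | (1.8, 2) | (2, 2.4) | (2.4, 2.8) | (3, 4) |
|---|---|---|---|---|---|---|
| $h_1/h_0$ | 1 | 3.1 | 3.1 | 3.1 | 1 | 1.5 |
| $h_2/h_0$ | 3 | 3 | 5 | 3 | 3 | 1 |

By positivity of the insulin subsystem, $h_2\le3h_1$ and $h_1\le1.5h_2$ at all times. Treat the six intervals alternately as red and blue. Inside them fix crests and troughs in the variable $t/\tau$, and follow the proof of Lemma 15 with

$$
w_0=\max\{E,81h_1,81h_2\},\qquad
w^\sharp=\begin{cases}\max\{E,81\min(h_1,h_2)\}&\text{on troughs},\\ 160h_2&\text{on crests}.\end{cases}
$$

For large $\tau$ we have $E\le w\le160h_2$ everywhere, $w<250h_1$ off the crests and $w>80h_i$ off the $i$-troughs. When $\theta=1$, the response $g_i$ approaches $w^\sharp/h_i$ in the middle of the interval as $\tau\to\infty$. By the table, this limit is below $80$ on each $i$-trough, and for $i=1$ it is above $250$ on each crest. So the parameters can be chosen as before.

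Thus, for all sufficiently large $\tau$, there is a meal for which $g_1$ has the six interlaced extrema $250,80,250,80,250,80$, while $g_2$ stays in $[80,160]$.

## 7. Conclusions

For $N$ pulses of equal duration which may overlap, and under the assumptions of Section 3, optimality is guaranteed by $4N-1$ interlaced extrema and by no smaller number. Any number from $2N+1$ upwards bounds the peak within a factor less than $4$. Formula (2) is the best such bound that holds for all meals and durations.

We have not determined the best factor at a fixed duration when $2N+1\le M\le4N-2$. By Theorems 14 and 18 it is greater than $1$ and at most the value in (2), and by Lemmas 15 and 19 it tends to that value as $\tau\to\infty$. Our meals are also designed for the purpose. Fewer extrema may suffice for a restricted family, such as the outputs of a fixed absorption model.

## References

Bergman, R.N. (2005). Minimal model: perspective from 2005. *Hormone Research*, 64(Suppl. 3), 8–15.

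Goodwin, G.C., Medioli, A.M., Carrasco, D.S., King, B.R., and Fu, Y. (2015). A fundamental control limitation for linear positive systems with application to type 1 diabetes treatment. *Automatica*, 55, 73–77.

Kanderian, S.S., Weinzimer, S., Voskanyan, G., and Steil, G.M. (2009). Identification of intraday metabolic profiles during closed-loop glucose control in individuals with type 1 diabetes. *Journal of Diabetes Science and Technology*, 3(5), 1047–1057.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Katkova, O.M. and Vishnyakova, A.M. (2006). On sufficient conditions for the total positivity and for the multiple positivity of matrices. *Linear Algebra and its Applications*, 416, 1083–1097.

Roberts, F.S. (1969). Indifference graphs. In F. Harary (ed.), *Proof Techniques in Graph Theory*, 139–146. Academic Press.

Townsend, C. and Seron, M.M. (2017). Optimality of unconstrained pulse inputs to the Bergman minimal model. arXiv:1706.06990.

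Townsend, C., Seron, M.M., and Goodwin, G.C. (2017). Characterisation of optimal responses to pulse inputs in the Bergman minimal model. arXiv:1703.03134.

Townsend, C., Seron, M.M., and Magdelaine, N. (2022). Optimal responses to constrained bolus inputs to models of T1D. arXiv:2205.04288.
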